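# The Simulation Cost of Observation Refinement in Pseudo-Marginal MCMC

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finer observation is harder to match by forward simulation, and this can raise the finite-run risk of pseudo-marginal MCMC. We determine the cost of refinement for simulators that can be restarted from saved states. The models include partially observed elliptic diffusions and large-volume reaction networks with exactly observed counts. Suppose $d$ coordinates are observed at resolution $\varepsilon$ and at most $S$ stages of simulation are used between observations. The simulated time needed for an accurate nonnegative unbiased likelihood estimate then has exact order $\varepsilon^{-\gamma_S}$, where $\gamma_S=2/\{(1+2/d)^S-1\}$. The lower bound covers every adaptive scheme in each such model. A particle filter that uses only simulated observations attains it. Order $\log\log(1/\varepsilon)$ stages are necessary and sufficient to make the cost independent of the resolution. For diffusions, the same exponent separates the budgets that force information–computation inversion from those that allow its repair.

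## 1 Introduction

A precise observation says more about a parameter, and a forward simulation is less likely to reproduce it. Xu (2026) showed that the second effect can outweigh the first. In a bootstrap model, refinement raises the sum of posterior variance and Monte Carlo error. Xu calls this information–computation inversion and repairs one finite instance by coupling likelihood estimates. Those results concern specified estimators. They leave open how much simulation a finer observation requires when the estimator may be chosen freely.

Reaction networks and diffusions are standard settings for this problem. Pseudo-marginal MCMC needs a nonnegative unbiased likelihood estimate (Andrieu and Roberts, 2009; Andrieu et al., 2010) with moderate noise (Doucet et al., 2015; Sherlock, 2024). When $d$ coordinates are recorded at resolution $\varepsilon$, the bootstrap filter needs order $\varepsilon^{-d}$ paths.

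Several remedies use the interior of the model. Guided proposals evaluate its coefficients or hazards (Delyon and Hu, 2006; Golightly and Wilkinson, 2015; Golightly and Sherlock, 2019), as do exact bridge samplers (Blanchet et al., 2026). Milstein et al. (2004) simulate a reverse process. Prangle et al. (2018) obtain a cost of order $\log^2(1/\varepsilon)$ by moving the simulator's random inputs, under assumptions on an inner Markov chain.

Intermediate resampling is closest to the present work (Lin et al., 2010; Del Moral and Murray, 2015). The filter of Del Moral and Murray uses forward simulation and a chosen guide function, and its gains are demonstrated empirically. Park and Ionides (2020) bound its error in terms of assumed constants for the guide and the forecast likelihood. Simulated pilots can supply a guide (Lin et al., 2013). Giles and Haji-Ali (2024) branch paths at geometrically spaced times, without selection, to price digital options. Our filter combines these ideas. To our knowledge, neither a resolution-free cost bound for forward simulation nor a matching lower bound was known.

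The first question is how much simulation refinement requires. Section 3 gives the exact order for every number of stages. With enough stages, the simulated time equals that of a bounded number of forward paths, at every resolution. For a mass-action network of volume $\Omega$ with exact counts, this replaces order $\Omega^{d/2}$ paths by order one. The filter evaluates no hazard, drift or transition density.

The second question is when inversion can be avoided. Section 4 shows that the same order is the threshold for the total budget. Below it, every chain based on fresh estimates fails to move. Above it, an explicit chain approaches the Bayes risk of the fine observation. Complete proofs are in the Supplementary Material.

## 2 Restartable simulators and finite-run risk

### 2.1 Observations and total risk

For each parameter $\theta$, let $X$ be a strong Markov process on $[0,T]$ with càdlàg paths in a Polish space and fixed initial state $x_0$. It may be inhomogeneous in time. Write $P_{t,x}$ for its law started from $x$ at time $t$. The observations are
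$$Y_j=o_j(X_j)\in\varepsilon\mathbb Z^d,\qquad j=1,\dots,T,\qquad 0<\varepsilon\le 1/2 .$$
The state may have unobserved components. Suppressing $\theta$, put
$$L(y)=P(Y=y),\qquad \ell(y)=\varepsilon^{-dT}L(y).$$

We use the risk criterion of Xu (2026). Let $\Theta$ have prior $p$, and let $H=h(\Theta)\in[0,1]$. A procedure reports $\widehat\Psi$ using $Y$ and independent randomness. Its total risk is
$$J=\mathbb E(\widehat\Psi-H)^2=V+\mathbb E\,e(Y),$$
where $V=\mathbb E\operatorname{Var}(H\mid Y)$ and $e(y)$ is the mean-squared error of $\widehat\Psi$ about $\mathbb E(H\mid Y=y)$. Inversion occurs when a finer observation has smaller $V$ and larger $J$.

### 2.2 Work and depth

**Definition 1 (Simulation scheme).** A scheme performs finitely many runs, one after another. A run starts at $(0,x_0)$ with a chosen parameter, or at a point $(t,X_t)$ of an earlier run, whose parameter it keeps. It uses fresh randomness and ends at a stopping time no later than the next observation time. A run that reaches time $j$ reveals $o_j(X_j)$, and there is no other access to $o_j$. All choices may depend on $y$, on auxiliary randomness and on everything already simulated.

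The *work* is the total duration of the runs. A run started at an integer time has generation zero. Any other run has the generation of its parent plus one. The scheme has *depth* at most $S$ if all generations are below $S$.

One forward path has work $T$. The bootstrap filter has depth one, and a filter with $S-1$ intermediate resampling times per interval has depth $S$.

A likelihood estimator is *generic* if it is computed by a scheme and is nonnegative and unbiased for every model. Forward-simulation particle filters have this property.

### 2.3 Diffusive observations

**Definition 2 (Diffusive model).** A model is diffusive with constant $A\ge1$ if the following hold for each $j$.

**(D1)** For $j-1\le t<j$ and all $x$ and $v$,
$$P_{t,x}(Y_j=v)\le A\,\varepsilon^d(j-t)^{-d/2}.$$

**(D2)** There is a function $z_j(t,x)\in\mathbb R^d$, $0\le t\le j$, such that under every $P_{t,x}$,
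$$Z_u:=z_j(u,X_u)=Z_t+\int_t^u\mu_s\,ds+M_u,\qquad |Y_j-Z_j|\le A\varepsilon .$$
Here $|\mu_s|\le A$, and $M$ is a càdlàg martingale with $|\Delta M|\le A\varepsilon$ and $d\operatorname{tr}\langle M\rangle_u\le A\,du$.

With time $s$ remaining, the next observation is therefore uncertain on the scale $\sqrt s$. The forecast $z_j$ appears only in the proofs.

Consider a uniformly elliptic diffusion in $\mathbb R^{d_X}$ with bounded, uniformly Hölder coefficients. For $s\le T$, its transition density is at most $Cs^{-d_X/2}\exp\{-|x'-x|^2/(Cs)\}$ (Friedman, 1975, Chapter 6). Let $Z$ be its first $d$ coordinates and let $Y_j=\varepsilon\lfloor Z_j/\varepsilon\rfloor$. Integrating the density bound gives (D1), and the differential equation gives (D2). The constant $A$ does not depend on $\varepsilon$.

**Lemma 1 (Size of the likelihood).** *In a diffusive model, $\ell(y)\le A^T$ and $\mathbb E\,\ell(Y)^{-1/2}\le C$, where $C$ depends only on $A$, $d$ and $T$.*

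Thus $\ell(y)$ is of order one for typical records, uniformly in the resolution.

## 3 The cost of refinement

Set
$$\beta=1+\frac2d,\qquad \gamma_S=\frac{2}{\beta^S-1},\qquad \gamma_\infty=0 .$$
Then $\gamma_1=d$. For $d=3$, the first four exponents are $3$, $9/8$, $27/49$ and $81/272$.

### 3.1 A filter with terminal restarts

Fix radii $1=r_0>r_1>\dots>r_m=\varepsilon$ and particle counts $N_0,\dots,N_{m-1}$. Put
$$\chi_r(v)=(1+|v|/r)^{-(d+1)}.$$
The filter selects paths whose simulated observation is near the data and simulates their final portions again.

**Algorithm 1.** Start with one particle at $x_0$, of weight one. For $j=1,\dots,T$, perform steps 1–3 for $k=0,\dots,m-1$, and then step 4.

1. If $k=0$, give each particle the score $g^a=1$. Otherwise set $g^a=\chi_{r_k}(Y_j^a-y_j)$, where $Y^a_j$ is its simulated observation.
2. With current weights $w^a$, put $G=\sum_aw^ag^a$. If $G=0$, return zero. Otherwise draw $N_k$ parents independently with probabilities $w^ag^a/G$.
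3. Restart each selected parent from its state at time $j-r_k^2$ and simulate to time $j$. These runs are the new particles. A child of $a$ has weight $G/(N_kg^a)$.
4. Multiply each weight by $\mathbf 1\{Y_j^a=y_j\}$.

Return the final total weight $\widehat L$.

Given a depth $S$ and an effort $n\ge1$, define
$$\tilde r_k=2^{-k}\varepsilon^{\gamma_S(\beta^k-1)/2},\qquad m=\min\{k:\tilde r_k\le\varepsilon\},$$
and use
$$r_k=\max(\tilde r_k,\varepsilon),\qquad N_k=\lceil n2^{-k}r_k^{-2}\rceil. \tag{1}$$

Call positive numbers $b_0=1,b_1,\dots,b_T$ a *$\Lambda$-envelope* for $y$, with $\Lambda\ge1$, if
$$b_j\ge\varepsilon^db_{j-1}/\Lambda,\qquad P_{j,x}(Y_{j+1:j'}=y_{j+1:j'})\le\Lambda\, b_{j'}/b_j . \tag{2}$$
The first inequality is required for $1\le j\le T$. The second is required for $1\le j<j'\le T$ and all $x$ with $o_j(x)=y_j$. By (D1), $b_j=(A\varepsilon^d)^j$ is a $1$-envelope for every record.

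**Theorem 1 (Upper bound).** *For $1\le S\le\infty$, Algorithm 1 with schedule (1) is generic, has depth at most $S$, and has work at most $4Tn$. In a diffusive model, for every record and every $\Lambda$-envelope,*
$$\operatorname{Var}\widehat L\le b_T^2\left\{\exp\left(\frac{CT\varepsilon^{-\gamma_S}}{n}\right)-1\right\},$$
*where $C$ depends only on $A$, $d$ and $\Lambda$. In particular, for $n\ge\varepsilon^{-\gamma_S}$ and $L(y)>0$,*
$$\operatorname{Var}\{\widehat L/L(y)\}\le\frac{C'}{\ell(y)^2}\,\frac{\varepsilon^{-\gamma_S}}n, \tag{3}$$
*where $C'$ depends only on $A$, $d$ and $T$.*

For $b_j=P(Y_{1:j}=y_{1:j})$, condition (2) is a filter stability condition of the usual kind (Cérou et al., 2011). If it holds with fixed $\Lambda$, work of order $T^2\varepsilon^{-\gamma_S}$ gives bounded relative variance for all $T$.

### 3.2 A lower bound for every scheme

Say that a scheme *matches* if some run reveals the value $y_1$ at time one.

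**Theorem 2 (Lower bound).** *Suppose the model is diffusive with the same $A$ at every parameter. For every record and every scheme of depth at most $S$,*
$$\Pr(\text{match})\le C\,\varepsilon^{\gamma_S}\,\mathbb E(\text{work}), \tag{4}$$
*where $C$ depends only on $A$ and $d$. A generic estimator is almost surely zero unless its scheme matches.*

*Proof sketch.* Measure distance to the observation in space and in the square root of time. Moving from distance $R$ to a much smaller distance $a$ within one run costs at least order $R^2(R/a)^d$ per success, whatever the stopping rule. A lineage must move from distance one to distance $\varepsilon$ in $S$ runs. Equalizing the $S$ costs gives $\varepsilon^{-\gamma_S}$. Section S3 gives the proof. A similar equalization determines the grids for batched bandits (Perchet et al., 2016).

Let $\mathcal I_S(y)$ be the infimum of $\mathbb E(\text{work})\cdot\mathbb E\{\widehat L/L(y)\}^2$ over generic estimators of depth at most $S$.

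**Corollary 1 (Exact order).** *In every diffusive model, for every $S$ and every record with $L(y)>0$,*
$$c\,\varepsilon^{-\gamma_S}\le\mathcal I_S(y)\le C\,\ell(y)^{-2}\varepsilon^{-\gamma_S},$$
*where $c,C>0$ depend only on $A$, $d$ and $T$. Along records with $\ell(y)$ bounded below, $\mathcal I_S(y)$ stays bounded as $\varepsilon\to0$ if and only if*
$$S\ge\frac{\log\log(1/\varepsilon)}{\log(1+2/d)}-O(1).$$

*Proof.* Cauchy–Schwarz gives $1\le\mathbb E(\widehat L/L)^2\Pr(\widehat L>0)$, so Theorem 2 gives the lower bound. For the upper bound, use (3) with $n=\varepsilon^{-\gamma_S}$ and recall that $\ell\le A^T$. Finally, $\log\varepsilon^{-\gamma_S}=2\log(1/\varepsilon)/(\beta^S-1)$. ∎

### 3.3 Exact counts in reaction networks

Consider a nonexplosive network on $\mathbb Z_+^{d_X}$ at volume $\Omega$. It has finitely many reactions, with increments $\nu_k$ and hazards $\Omega\lambda_k^\Omega(X/\Omega)$. Assume the following.

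- The $\lambda_k^\Omega$ are locally Lipschitz on $\mathbb R_+^{d_X}$, uniformly in $\Omega$, and converge locally uniformly to $\lambda_k$.
- $X_0/\Omega\to\phi_0$, and $\dot\phi=\sum_k\nu_k\lambda_k(\phi)$ has a solution in $\mathbb R_+^{d_X}$ on $[0,T]$.
- $\lambda_k(\phi_j)>0$ for every reaction $k$ and observation time $j$.

Every nonexplosive mass-action network with positive rate constants and initial concentrations qualifies, provided its rate equation has a solution on $[0,T]$.

We observe $OX_j$ exactly, for an arbitrary integer matrix $O$. The vectors $O\nu_k$ generate a lattice, of rank $d\ge1$ say. Choose a basis of this lattice, and let $U_t\in\mathbb Z^d$ be the coordinates of $O(X_t-X_0)$. Set
$$\varepsilon=\Omega^{-1/2},\qquad Y_j=\varepsilon U_j .$$

**Theorem 3 (Reaction networks).** *There are constants $c,C>0$ such that the following hold for all sufficiently large $\Omega$ and every $S$.*

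*(a) The lower bound (4) holds.*

*(b) Let $\Omega^{\gamma_S/2}\le n\le\exp(\Omega^{1/4})$. For every record with $L(y)>0$, Algorithm 1 with schedule (1) satisfies*
$$\mathbb E\left|\frac{\widehat L}{L(y)}-1\right|\le\frac{C}{\ell(y)}\left(\frac{\Omega^{\gamma_S/2}}n\right)^{1/2}.$$
*It simulates at most $Cn\Omega$ reactions, except with probability $Ce^{-c\sqrt\Omega}$.*

*(c) For every $u>0$, $\ \mathbb E\min\{1,u/\ell(Y)\}\le Cu^{1/2}+Ce^{-c\sqrt\Omega}$.*

With $S=\infty$, any fixed relative accuracy on typical records costs $O(\Omega)$ reactions. This is the order needed to simulate the network once. The estimate is unbiased for the likelihood of the jump process itself. Every run lasts longer than $1/\Omega$, so the number of restarts is also $O(n\Omega)$.

## 4 Inversion and repair

### 4.1 The budget threshold

Take a family of diffusions as in Section 2.3, with a common initial state and bounds uniform in $\theta$. Write $V_\varepsilon$ for the value of $V$ at resolution $\varepsilon$, and put $\bar\ell(y)=\int\ell_\theta(y)\,p(d\theta)$.

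We consider pseudo-marginal chains that compute a fresh estimate at each proposal, reject zero estimates, and report the average of $h$ along the chain. A chain starts either from its extended target or from a prior draw with a fresh estimate.

**Theorem 4 (Risk at a simulation budget).** *The following hold for both initial laws, with $C$ independent of $\varepsilon$ and $S$.*

*(a) Use prior proposals, Algorithm 1 with schedule (1) and $n=\varepsilon^{-\gamma_S}$, and $B$ transitions. The filters use work at most $4T(B+1)\varepsilon^{-\gamma_S}$, and*
$$e(y)\le\frac{C}{B\,\bar\ell(y)^2},\qquad J\le V_\varepsilon+CB^{-1/4}.$$

*(b) Use any parameter proposal and any generic estimators of depth at most $S$. If the transitions have expected total work $w$, then*
$$J\ge2V_\varepsilon-Cw\,\varepsilon^{\gamma_S}.$$

Let the fine resolution $\varepsilon$ tend to zero through powers of two. The observations are nested, so $V_\varepsilon$ decreases to a limit $V_0$. Fix a coarse resolution in this sequence, with posterior variance $V_C$, and suppose
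$$V_0<V_C<2V_0 .$$
This holds, for example, for the sign of the drift of a Brownian motion with drift $\pm1$, once the coarse grid is fine enough.

**Corollary 2 (Inversion threshold).** *Give both observations work $w=w(\varepsilon)\to\infty$, and use the chain of Theorem 4(a) for the coarse one. Write $J_F$ and $J_C$ for the fine and coarse risks.*

*(i) If $w\varepsilon^{\gamma_S}\to0$, every fine chain in Theorem 4(b) has $\liminf(J_F-J_C)\ge2V_0-V_C>0$.*

*(ii) If $w\varepsilon^{\gamma_S}\to\infty$, the fine chain in Theorem 4(a) has $J_F-J_C\to V_0-V_C<0$.*

*Proof.* Theorem 4(a) and $J\ge V$ give $J_C\to V_C$. Parts (b) and (a), applied to the fine observation, give (i) and (ii). ∎

For $S=\infty$, the budget need not grow. Given $g>0$, work of order $g^{-4}$ gives $J_F<V_C$ at every resolution whose information gain $V_C-V_\varepsilon$ is at least $g$. The fine chain then beats even exact Bayesian inference from the coarse observation.

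### 4.2 General parameter proposals

In a large network the posterior concentrates, and local proposals are needed. The next result compares any such chain with its exact-likelihood version, in the manner of Andrieu and Roberts (2009).

**Proposition 1 (Comparison with the exact-likelihood chain).** *Suppose Definition 2 or Theorem 3 holds with constants uniform in $\theta$. Let $n\ge\varepsilon^{-\gamma_S}$, with $n\le\exp(\Omega^{1/4})$ for a network. Fix any parameter proposal, which may depend on $y$. Let $J$ and $J^{\rm exact}$ be the total risks of $B$ stationary transitions using Algorithm 1 and the exact likelihood, respectively. Then*
$$|J-J^{\rm exact}|\le CB\,(\varepsilon^{-\gamma_S}/n)^{1/4}.$$

For $S=\infty$, the bound depends on neither the resolution nor the volume.

## 5 Discussion

In a diffusive model, the finest digits of an observation are determined shortly before it is made. They can be matched by short simulations. The cost $\varepsilon^{-d}$ arises from using depth one. The latent variable in Xu's (2026) example is drawn in one step, and its inversion at a cell count proportional to the particle count agrees with $\gamma_1=d=1$.

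Work measures simulated time. If each restart also has a fixed price, take $r_k=\max(2^{-k},\varepsilon)$ and $N_k=\lceil n\min(2^k,m)\rceil$. For fixed $T$, bound (S11) then gives (3) with $\gamma_S=0$, using work $O(n)$ and $O\{n\log^2(1/\varepsilon)\}$ runs.

The results have limits. The constants may grow exponentially with $d$, and also with $T$ when filter stability fails. Theorem 3 does not cover species that remain at low copy number, such as single promoters. The lower bound concerns Definition 1, so it does not restrict methods that evaluate coefficients or reuse random inputs across parameters.

---

# Supplementary Material

Constants $c,C$ may change between lines and depend only on the quantities allowed in the statement being proved. We use the following exponential inequality (van de Geer, 1995). A real martingale with $M_0=0$, jumps at most $a$ in size, and $\langle M\rangle\le v$ satisfies
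$$\Pr(\sup|M|\ge x)\le2\exp[-x^2/\{2(v+ax)\}].$$

## S1 Hitting probabilities and kernel bounds

### S1.1 Hitting a neighborhood of the observation

Shift one observation interval to $[0,1]$ and drop the index $j$. Fix $v\in\varepsilon\mathbb Z^d$. For a path started at time $t$, define
$$\rho(t,x)=\{1-t+|z(t,x)-v|^2\}^{1/2},\qquad \sigma_a=\inf\{u\in[t,1]:\rho(u,X_u)\le a\},$$
with $\inf\emptyset=\infty$. Put $\Phi_a(t,x)=P_{t,x}(\sigma_a\le1)$. The next proof combines an on-diagonal bound with an exit estimate, a device from heat-kernel theory (Barlow, 1998).

**Lemma S1.** *Let $a\ge\varepsilon$.*

*(i) $\Phi_a(t,x)\le C\{a/\rho(t,x)\}^d$.*

*(ii) If $\rho(t,x)\ge R\ge4Aa$ and $\tau\in[t,1]$ is a stopping time, then*
$$P_{t,x}(\sigma_a\le\tau)\le Ca^dR^{-d-2}\,\mathbb E(\tau-t).$$

*Proof.* Condition (D2) and Doob's inequality give
$$\mathbb E\sup_{t\le u\le\tau}|Z_u-Z_t|^2\le C\,\mathbb E(\tau-t). \tag{S1}$$
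From a point with $\rho\le a$, it follows that $\mathbb E|Y-v|^2\le Ca^2$. Hence $|Y-v|\le C'a$ with probability at least $1/2$. That ball contains at most $C(a/\varepsilon)^d$ lattice points. The strong Markov property at $\sigma_a$ and (D1) yield
$$\Phi_a(t,x)\le Ca^d(1-t)^{-d/2}. \tag{S2}$$

Let $F_s(R)=\sup\{\Phi_a(t,x):1-t\le s,\ \rho(t,x)\ge R\}$. Suppose $1-t\le s$ and $\rho(t,x)\ge R\ge4Aa$. By the triangle inequality, $\rho$ decreases on $[t,u]$ by at most $\sqrt{u-t}+|Z_u-Z_t|$. Markov's inequality and (S1) give
$$P_{t,x}(\sigma_{R/2}\le\tau)\le CR^{-2}\mathbb E(\tau-t).$$
The jumps of $\rho$ are at most $A\varepsilon\le R/4$, so $\rho\ge R/4$ at time $\sigma_{R/2}$. Also $\sigma_{R/2}\le\sigma_a$. The strong Markov property gives
$$P_{t,x}(\sigma_a\le\tau)\le C_0R^{-2}\,\mathbb E(\tau-t)\,F_s(R/4). \tag{S3}$$

Choose $\delta>0$ with $C_0\delta\le4^{-d}/2$. Use (S2) when $1-t\ge\delta R^2$, and (S3) with $\tau=1$ otherwise. For $R\ge4Aa$, this gives
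$$R^dF_1(R)\le\max\{Ca^d,\ \tfrac12(R/4)^dF_1(R/4)\}.$$
For $R<4Aa$, the left side is at most $(4Aa)^d$. Induction proves (i). Substituting (i) in (S3) proves (ii). ∎

### S1.2 Kernel bounds

We repeatedly use $\sum_{v\in\varepsilon\mathbb Z^d}\chi_r(v-z)\le C(r/\varepsilon)^d$, which holds for $r\ge\varepsilon$ and every $z$.

**Lemma S2.** *Let $\varepsilon\le a\le r\le1$, $t=1-r^2$ and $z=z(t,x)$. For all lattice points $v$ and $y$,*
$$P_{t,x}(Y=v)\le C(\varepsilon/r)^d\chi_r(z-v)^3, \tag{S4}$$
$$c\,\chi_r(z-y)^\alpha\le\mathbb E_{t,x}\chi_r(Y-y)^\alpha\le C\chi_r(z-y)^\alpha,\qquad|\alpha|\le2, \tag{S5}$$
$$\mathbb E_{t,x}\{a^{-d}\chi_a(Y-y)^\alpha\}\le Cr^{-d}\chi_r(z-y)^\alpha,\qquad\alpha\in\{1,2\}. \tag{S6}$$

*Proof.* The event $Y=v$ implies $\sigma_{A\varepsilon}\le1$. Put $R=\rho(t,x)$ and $q=2(d+1)$. If $R\ge4^qA^2\varepsilon$, apply (S3) $q$ times with target radius $A\varepsilon$, $s=r^2$ and $\tau=1$. Then apply Lemma S1(i). The result is
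$$P_{t,x}(Y=v)\le C(r/R)^{2q}(\varepsilon/R)^d.$$
For smaller $R$ we have $r\le R\le Cr$, and Lemma S1(i) gives the same bound. Since $R\ge(r+|z-v|)/\sqrt2$, this proves (S4).

Summing (S4) gives $\mathbb E\chi_r(Y-z)^{-2}\le C$. Jensen's inequality then gives $\mathbb E\chi_r(Y-z)^2\ge1/C$. By the triangle inequality, $\chi_r(Y-y)/\chi_r(z-y)$ lies between $\chi_r(Y-z)$ and its reciprocal. This proves (S5).

For (S6), sum over the value $v$ of $Y$. If $|z-y|\le r$ or $|v-y|\le|z-y|/2$, then (S4) gives $P_{t,x}(Y=v)\le C(\varepsilon/r)^d\chi_r(z-y)^\alpha$. These terms satisfy the bound because $\sum_va^{-d}\chi_a(v-y)\le C\varepsilon^{-d}$. For the remaining terms, put $\kappa=\alpha(d+1)>d$. Then
$$a^{-d}\chi_a(v-y)^\alpha\le Ca^{\kappa-d}|z-y|^{-\kappa}\le Cr^{-d}\chi_r(z-y)^\alpha,$$
and their probabilities sum to at most one. ∎

### S1.3 Proof of Lemma 1

The Markov property and (D1) give $\ell\le A^T$. Put $z^0=(z_j(0,x_0))_{j\le T}$ and $\psi(y)=(1+|y-z^0|)^{-(dT+1)}$. By (D2) and the exponential inequality, $\mathbb E\psi(Y)^{-1}\le C$. Cauchy–Schwarz gives
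$$\mathbb E\,\ell(Y)^{-1/2}=\sum_y\{\varepsilon^{dT}L(y)\}^{1/2}\le\Big\{\sum_y\varepsilon^{dT}\psi(y)\Big\}^{1/2}\{\mathbb E\psi(Y)^{-1}\}^{1/2}\le C.\qquad∎$$

## S2 Proof of Theorem 1

### S2.1 One stage of the filter

Number the stages $(j,k)$ in order of execution as $i=1,\dots,I$, and treat $I+1$ as stage $(T+1,0)$. For $i=(j,k)$, put $t_i=j-r_k^2$ and $N_i=N_k$. Let $E_i$ denote conditional expectation given the path up to $t_i$, defined pointwise by the laws $P_{t_i,x}$.

Let $\mathbf 1_j$ indicate that $Y_{1:j-1}=y_{1:j-1}$. Include step 4 in the score by setting $g_i=\mathbf 1_j$ for $k=0$, and $g_i=\mathbf 1_j\chi_{r_k}(Y_j-y_j)$ for $k\ge1$. Let $\Gamma_i$ be the weighted empirical measure of the paths after step 3 of stage $i$, with $\Gamma_0=\delta_{x_0}$. Then $\widehat L=\Gamma_I(g_{I+1})$.

Let $f\ge0$ be a function of the path on $[0,j]$ that vanishes when $\mathbf 1_j=0$. Given the earlier stages, $\Gamma_i(f)$ is an average of $N_i$ independent copies of $Gf(\text{child})/g_i(\text{parent})$. With $0/0=0$, it follows that
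$$\mathbb E\{\Gamma_i(f)\mid\text{past}\}=\Gamma_{i-1}(E_if),\qquad
\operatorname{Var}\{\Gamma_i(f)\mid\text{past}\}\le\frac{\Gamma_{i-1}(g_i)\,\Gamma_{i-1}\{E_i(f^2)/g_i\}}{N_i}. \tag{S7}$$
Both statements also hold when $G=0$, with $\Gamma_i=0$. Iterating the first proves unbiasedness in every model.

### S2.2 Envelope functions

For $i=(j,k)$, define $\hat g_i=b_{j-1}^{-1}r_k^{-d}g_i$ and $\kappa_i=(r_k/r_{k+1})^d$. Put $\varphi_i=\hat g_i$ if $k=0$. Otherwise put
$$\varphi_i=\mathbf 1_j\,b_{j-1}^{-1}r_k^{-d}\chi_{r_k}\{z_j(t_i,X_{t_i})-y_j\}.$$
Thus $\varphi_i$ depends on the path up to $t_i$, and $\varphi_1=1$. We claim that
$$E_i(\hat g_i^2)\le C\varphi_i^2,\qquad E_i\{(\varphi_i^2/\hat g_i)^2\}\le C\varphi_i^2, \tag{S8}$$
$$E_i(\varphi_{i+1}^2)\le C\kappa_i\varphi_i^2,\qquad E_l\varphi_i\le C\varphi_l\quad(l\le i). \tag{S9}$$

For $k=0$, (S8) is immediate. Otherwise it is (S5) with $\alpha=\pm2$.

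For (S9), identify $(j,m)$ with $(j+1,0)$ and recall that $r_m=\varepsilon$. For $i=(j,k')$ with $1\le k'\le m$, and for $\alpha\in\{1,2\}$,
$$\varphi_i^\alpha\le C\,\mathbf 1_j\,(b_{j-1}r_{k'}^d)^{-\alpha}E_i\{\chi_{r_{k'}}(Y_j-y_j)^\alpha\}.$$
For $k'<m$ this is the lower bound in (S5). For $k'=m$ it follows from the first inequality in (2).

Now condition at a stage $(j,k)$ with $k<k'$ and apply (S6). Taking $\alpha=2$ and $k'=k+1$ proves the first part of (S9). Taking $\alpha=1$ proves the second part within one interval, including its endpoint.

For $l=(j,k)$ and $i=(j',k')$ with $j'>j$, condition successively at $(j',0)$, at $(j+1,0)$ and at $l$. The first and last steps have just been bounded. The middle step costs a factor $\Lambda$ by the second inequality in (2). This proves (S9), with $C$ independent of $T$.

### S2.3 The variance recursion

Let $u_i$ be the supremum of $\mathbb E\Gamma_{i-1}(f)^2$ over functions $f\ge0$ of the path on $[0,\lceil t_i\rceil]$ with $E_i(f^2)\le\varphi_i^2$. Then $u_1\le1$.

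Fix $i\ge2$ and such an $f$, so that $E_if\le\varphi_i$. Set $f_{i-1}=f$, and $f_l=E_{l+1}f$ for $0\le l<i-1$. By (S7), the sequence $\Gamma_l(f_l)$ is a martingale. By (S9), its initial value is at most $C$, and
$$E_l(f_l^2)\le CE_l(\varphi_{l+1}^2)\le C\kappa_l\varphi_l^2,\qquad1\le l<i.$$
The second moment of its $l$th increment is therefore at most
$$\frac{C\kappa_l}{N_l}\,\mathbb E\{\Gamma_{l-1}(\hat g_l)\,\Gamma_{l-1}(\varphi_l^2/\hat g_l)\}\le\frac{C\kappa_l}{N_l}\,u_l .$$
The last step uses Cauchy–Schwarz and (S8). Hence
$$\operatorname{Var}\Gamma_{i-1}(f)\le C\sum_{l<i}\frac{\kappa_l}{N_l}u_l,\qquad u_i\le C+C\sum_{l<i}\frac{\kappa_l}{N_l}u_l. \tag{S10}$$
Induction gives $u_i\le C\prod_{l<i}(1+C\kappa_l/N_l)$.

Take $f=\varphi_{I+1}=\mathbf 1\{Y=y\}/b_T$ in (S10). The sum telescopes. Using $C(e^x-1)\le e^{Cx}-1$ for $C\ge1$ and $x\ge0$, we obtain, for every schedule,
$$\operatorname{Var}\widehat L\le b_T^2\left[\exp\left\{CT\sum_{k<m}\frac{(r_k/r_{k+1})^d}{N_k}\right\}-1\right]. \tag{S11}$$

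For schedule (1) and finite $S$, we have $\tilde r_S=2^{-S}\varepsilon$, so $m\le S$. The work per interval is $\sum_kN_kr_k^2\le2n+4/3\le4n$. Since $d\beta=d+2$, for $k<m$,
$$\frac{(r_k/r_{k+1})^d}{N_k}\le\frac{2^k\,\tilde r_k^{\,d+2}}{n\,\tilde r_{k+1}^{\,d}}=\frac{2^{d-k}\varepsilon^{-\gamma_S}}n .$$
Substitution in (S11) proves the variance bound. The envelope $b_j=(A\varepsilon^d)^j$ gives (3). ∎

## S3 Proof of Theorem 2

Only runs in $[0,1]$ matter. Define $\rho$ as in Section S1 with $v=y_1$, and put $u=(A\varepsilon)^{\gamma_S}\le A^d\varepsilon^{\gamma_S}$.

A match requires work at least one, so $\Pr(\text{match})\le\mathbb E(\text{work})$. This proves (4) when $u>(4A)^{-d}$, which includes $S=\infty$.

Otherwise set $a_k=u^{(\beta^k-1)/2}$ for $0\le k\le S$. Then
$$a_0=1,\qquad a_S=A\varepsilon,\qquad a_{k+1}^d=u\,a_k^{d+2},\qquad a_k\ge4Aa_{k+1}.$$
Call a run of generation $k$ *fast* if it visits a point with $\rho\le a_{k+1}$. A matching run ends with $\rho\le A\varepsilon$ and has generation below $S$, so it is fast.

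Consider the first fast run in its lineage, and let $k$ be its generation. If $k=0$, it starts at time zero, where $\rho\ge1$. If $k\ge1$, its parent is not fast. In both cases it starts at a point with $\rho\ge a_k$.

Condition on the history before any run of generation $k$ that starts with $\rho\ge a_k$, and on the auxiliary randomness. By Lemma S1(ii), the probability that this run is fast is at most $Cu$ times its conditional expected duration. Summing over runs gives $\Pr(\text{match})\le Cu\,\mathbb E(\text{work})$. This proves (4).

For the last assertion, alter $o_1$ so that it reports another lattice point in place of $y_1$. The altered likelihood is zero, so a generic estimator vanishes almost surely in the altered model. Run the scheme in both models with the same randomness. The two executions agree unless the original one matches. ∎

## S4 Proof of Theorem 3

### S4.1 A modified network

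Choose $c_0,\eta>0$ and $s_1\in(0,1)$ such that, for large $\Omega$, we have $\lambda_k^\Omega(\xi)\ge c_0$ whenever $\xi\in\mathbb R_+^{d_X}$, $t\in[j-s_1,j]$ and $|\xi-\phi_t|\le\eta$. Call the set of $(t,\xi)$ with $\xi\in\mathbb R_+^{d_X}$ and $|\xi-\phi_t|\le\eta$ the *tube*. Let $\Pi$ be the projection onto a box $[0,K]^{d_X}$ containing all its spatial points. Define
$$\bar\lambda_k(t,\xi)=\max\Big[\lambda_k^\Omega(\Pi\xi),\ c_0\mathbf 1\{t\in\textstyle\bigcup_j[j-s_1,j]\}\Big].$$
These rates are bounded and Lipschitz in $\xi$, uniformly in $\Omega$. They equal the original rates in the tube. They define a process on $X_0+\sum_k\mathbb Z\nu_k$. We first show that this process is diffusive with a constant independent of $\Omega$.

For (D2), take $z_j(t,x)=\mathbb E_{t,x}Y_j$. Couple two copies so that each reaction is shared at the smaller of their two hazards (Anderson, 2012). Unshared reactions occur at total rate at most $C|X-X'|$. Gronwall's inequality gives
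$$|z_j(t,x)-z_j(t,x')|\le C\varepsilon|x-x'|.$$
Thus $Z$ is a compensated jump martingale with $Z_j=Y_j$. Its jumps have size at most $C\varepsilon$ and rate at most $C\Omega=C\varepsilon^{-2}$. This proves (D2).

### S4.2 The bound on atoms

Fix $(t,x)$ and put $s=j-t$. By the Markov property, it suffices to prove (D1) for $s\le s_0$, where $s_0\le s_1$ is a small constant.

Let $\bar\phi$ solve the modified rate equation from $(t,x/\Omega)$. Under a second law $P^\circ$, let the reactions fire as independent Poisson processes with rates $\Omega\bar\lambda_k(u,\bar\phi_u)$. Then $X-\Omega\bar\phi$ is a $P^\circ$-martingale. Put
$$\zeta=\sqrt\Omega\,\min\Big\{1,\sup_{t\le u\le j}|X_u/\Omega-\bar\phi_u|\Big\}.$$
The exponential inequality gives $\mathbb E^\circ\exp(c\zeta^2)\le C$.

*Likelihood ratio.* The rate ratios $\psi_k=\bar\lambda_k(u,X_{u-}/\Omega)/\bar\lambda_k(u,\bar\phi_u)$ are bounded above and away from zero. They satisfy $|\psi_k-1|\le C\zeta/\sqrt\Omega$. Let $\Xi_u$ be the density of the modified network with respect to $P^\circ$ up to time $u$. For $q=4d$, let $\Xi'_u$ be the density defined by the ratios $\psi_k^{2q}$. The formula for jump-process densities gives
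$$\Xi_u^q=(\Xi'_u)^{1/2}\exp\Big[\frac\Omega2\int_t^u\sum_k\bar\lambda_k(u',\bar\phi_{u'})\{\psi_k^{2q}-1-2q(\psi_k-1)\}\,du'\Big]\le(\Xi_u')^{1/2}e^{Cs\zeta^2}.$$
Since $\mathbb E^\circ\Xi'_u=1$, Cauchy–Schwarz gives $\mathbb E^\circ\Xi_u^q\le C$ when $s_0$ is small. A second application gives
$$\|\Xi_u\zeta\|_{L^{2d}(P^\circ)}\le C. \tag{S12}$$

*Poisson kernel.* Let $\bar\nu_k\in\mathbb Z^d$ be the jump of $U$ in reaction $k$. Let $f_u$ be the mass function of $U_j-U_u$ under $P^\circ$, and put $\nabla_kf(v)=f(v-\bar\nu_k)-f(v)$. With $\sigma=j-u$,
$$\|f_u\|_\infty\le C(\Omega\sigma)^{-d/2},\quad\|\nabla_kf_u\|_1\le C(\Omega\sigma)^{-1/2},\quad\|\nabla_kf_u\|_\infty\le C(\Omega\sigma)^{-(d+1)/2}. \tag{S13}$$
To see this, let $N$ be Poisson with mean $\mu$. Its atoms are at most $\mu^{-1/2}$. The first difference of its mass function has $\ell^1$ norm $\mathbb E|N/\mu-1|\le\mu^{-1/2}$.

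For the first bound in (S13), choose $d$ linearly independent $\bar\nu_k$ and condition on the other counts. For the second, condition on all counts except the $k$th. For the third, write $f_u$ as a convolution of two such laws with halved means, and apply one of the first two bounds to each factor.

*Comparison.* The function $(u,v')\mapsto f_u(v-v')$ solves the backward equation for $U$ under $P^\circ$. Dynkin's formula under the modified network gives
$$P_{t,x}(U_j=v)-f_t(v-U_t)=\Omega\sum_k\int_t^j\mathbb E\big[\{\bar\lambda_k(u,X_u/\Omega)-\bar\lambda_k(u,\bar\phi_u)\}\nabla_kf_u(v-U_u)\big]du.$$
Change measure to $P^\circ$, and apply Hölder's inequality and (S12). With $q'=2d/(2d-1)$, the right side is at most
$$C\sqrt\Omega\sum_k\int_t^j\|\nabla_kf_u(v-U_u)\|_{L^{q'}(P^\circ)}\,du. \tag{S14}$$

If $\sigma<s/2$, the atoms of $U_u$ under $P^\circ$ are at most $C(\Omega s)^{-d/2}$, by the argument for (S13). The norm in (S14) is then at most
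$$\{C(\Omega s)^{-d/2}\|\nabla_kf_u\|_1\}^{1-1/(2d)}\|\nabla_kf_u\|_\infty^{1/(2d)}\le C(\Omega s)^{-d/2}(\Omega\sigma)^{-1/2}(s/\sigma)^{1/4}.$$
If $\sigma\ge s/2$, the third inequality in (S13) gives the same final bound. Integrating over $0<\sigma<s$ bounds (S14) by $C\sqrt s\,(\Omega s)^{-d/2}$. Together with the bound on $f_t$, this proves (D1).

### S4.3 Return to the original network

We apply the fluid-limit argument of Kurtz (1970) along each lineage. Consider a scheme of depth at most $\log_2\Omega$. In a run started at time $t$, put
$$M_u=X_u-X_t-\Omega\int_t^u\sum_k\nu_k\bar\lambda_k(u',X_{u'}/\Omega)\,du'.$$
Interrupt the scheme as soon as $|M|>\Omega^{3/4}$ in some run.

Until then, each lineage satisfies the integrated modified rate equation up to at most $T\log_2\Omega$ such terms. Gronwall's inequality gives
$$\sup_u|X_u/\Omega-\phi_u|\le C\Omega^{-1/4}\log\Omega+o(1).$$
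For large $\Omega$, every lineage therefore stays in the tube. The interrupted scheme has the same law in both networks.

In the modified network, $M$ is a martingale. By Doob's inequality, a run of expected duration $\bar\tau$ reaches $|M|\ge\Omega^{3/4}/2$ with probability at most $C\bar\tau$. By the strong Markov property and the exponential inequality, $M$ then moves a further $\Omega^{3/4}/4$ with probability at most $Ce^{-c\sqrt\Omega}$. Summing over runs gives
$$\Pr(\text{interruption})\le Ce^{-c\sqrt\Omega}\,\mathbb E(\text{work}). \tag{S15}$$

*Part (a).* For $S\le\log_2\Omega$, apply Theorem 2 to the interrupted scheme and add (S15). Since $\gamma_S\le d$, we have $e^{-c\sqrt\Omega}\le C\varepsilon^{\gamma_S}$. For larger $S$, the inequality $\beta^S-1\ge2S/d$ shows that $\varepsilon^{-\gamma_S}$ is bounded. Then $\Pr(\text{match})\le\mathbb E(\text{work})$ suffices.

*Part (c).* Let $\tilde L$ be the modified likelihood. Applying (S15) to one forward path gives $\sum_y|L(y)-\tilde L(y)|\le Ce^{-c\sqrt\Omega}$. Also,
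$$\mathbb E\min\{1,u/\ell(Y)\}=\sum_y\min\{L(y),u\varepsilon^{dT}\}.$$
Replace $L$ by $\tilde L$, bound the minimum by the geometric mean, and apply Lemma 1.

*Part (b).* The filter has depth $m\le\lceil\log_2(1/\varepsilon)\rceil\le\log_2\Omega$. Couple its executions in the two networks until interruption, and let $\widehat L'$ be the modified estimate. Unbiasedness in both networks and $L\le1$ give
$$\mathbb E|\widehat L-L|=2\,\mathbb E(L-\widehat L)_+\le\mathbb E|\widehat L'-\tilde L|+2|L-\tilde L|+2\Pr(\text{interruption}).$$
Theorem 1 bounds the first term by $C\varepsilon^{dT}(\varepsilon^{-\gamma_S}/n)^{1/2}$. The other terms are at most $Cne^{-c\sqrt\Omega}$, which is absorbed when $n\le\exp(\Omega^{1/4})$.

The number of reactions in the modified execution is dominated by a Poisson variable with mean $Cn\Omega$. Its tail bound and (S15) prove the last assertion. ∎

## S5 Finite-run risk

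### S5.1 Proof of Theorem 4

We use the monotone coupling of the independence sampler (Corcoran and Tweedie, 2002). Deligiannidis and Lee (2018) give related bounds on asymptotic variance.

**Lemma S3.** *Consider an independence sampler with proposal $\nu$ and target $\tilde\pi=\omega\nu$, where $s=\nu(\omega^2)<\infty$. Start it from $\nu$ or $\tilde\pi$. For $0\le h\le1$, the average over $B$ transitions has mean-squared error at most $6s/B$.*

*Proof.* Give two copies the same proposal $x'$ and uniform variable $\xi$. A copy at $x$ accepts if $\xi\omega(x)<\omega(x')$. This preserves the order of their weights. They meet when the copy of larger weight first accepts.

From a state of weight $a>0$, Jensen's inequality bounds the acceptance probability:
$$\int\frac{\tilde\pi(dx')}{\max\{a,\omega(x')\}}\ge\frac1{a+s}.$$
Let $K$ be the transition kernel. Coupling with a stationary copy gives
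$$\sum_{k\ge0}|K^kh(x)-\tilde\pi h|\le\omega(x)+2s.$$

The weight is stochastically smaller under $\nu$ than under $\tilde\pi$. Order preservation therefore gives $\mathbb E\omega(X_i)\le s$ at every step $i$, for both initial laws. Expanding the squared error bounds it by $2B^{-2}\sum_{i=1}^B\{\mathbb E\omega(X_i)+2s\}\le6s/B$. ∎

In part (a), the chain is an independence sampler on $(\theta,\widehat L)$ with weight $\omega=\widehat L/\{\varepsilon^{dT}\bar\ell(y)\}$. Theorem 1 and Lemma 1 give $\mathbb E\widehat L^2\le C\varepsilon^{2dT}$ at every $\theta$. Hence $s\le C/\bar\ell(y)^2$, and Lemma S3 gives the bound on $e(y)$.

The center $z^0$ in Section S1.3 does not depend on $\theta$. That proof therefore also gives $\mathbb E\bar\ell(Y)^{-1/2}\le C$ under the prior predictive law. Since $e\le1$,
$$\mathbb Ee(Y)\le\mathbb E\{e(Y)^{1/4}\}\le CB^{-1/4}.$$

In part (b), condition on $Y$ and the initial state of the chain. The runs made by all transitions form one scheme of depth at most $S$. Without a match, every proposed estimate is zero and the chain reports $h(\Theta_0)$, where $\Theta_0$ is its initial parameter. Theorem 2 gives
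$$J\ge\mathbb E\{h(\Theta_0)-H\}^2-Cw\varepsilon^{\gamma_S}.$$
At stationarity, $\Theta_0$ and $\Theta$ are independent posterior draws given $Y$, so the first term is $2V_\varepsilon$. From a prior draw, it is $2\operatorname{Var}H\ge2V_\varepsilon$. ∎

### S5.2 Proof of Proposition 1

Fix $y$, with posterior $\pi$ and proposal $q$. Let $Q_\theta$ be the law of $W=\widehat L/L_\theta(y)$, taking $W=1$ when $L_\theta(y)=0$. Put $\eta_y=\int\pi(d\theta)Q_\theta(dw)|w-1|$.

Attach a fresh mark $w'\sim Q_{\theta'}$ to each proposal of the exact-likelihood chain. The marked chain has invariant law $\pi(d\theta)Q_\theta(dw)$. This law is within total variation $\eta_y/2$ of the pseudo-marginal target.

Let $a$ and $a'$ be the densities of $\pi(d\theta)q(\theta,d\theta')$ and its transpose with respect to their sum. The two acceptance probabilities are $\alpha=1\wedge(a'/a)$ and $\hat\alpha=1\wedge\{a'w'/(aw)\}$, with $\hat\alpha\in[0,1]$ arbitrary when $w=0$. They satisfy
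$$a|\hat\alpha-\alpha|\le a|w-1|+|\min(aw,a'w')-\min(a,a')|\le2a|w-1|+a'|w'-1|.$$
The right side integrates to $3\eta_y$. Couple the initial states maximally, and share proposals and acceptance variables until the first disagreement. The paths differ with probability at most $(3B+1/2)\eta_y$. Since the loss lies in $[0,1]$,
$$|J-J^{\rm exact}|\le(3B+1)\int p(d\theta)\sum_y\mathbb E|\widehat L-L_\theta(y)|.$$

Put $\delta=(\varepsilon^{-\gamma_S}/n)^{1/2}$. By Theorem 1 or Theorem 3(b), each summand is at most $\min\{2L_\theta(y),C\delta\varepsilon^{dT}\}$. Lemma 1 or Theorem 3(c) bounds the sum by $C\delta^{1/2}$. For networks, the exponential remainder is absorbed because $n\le\exp(\Omega^{1/4})$. ∎
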